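# Lower bounds for $\ell_0$-regularized subnetwork extraction under the Parameterized Inapproximability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the objective function $\log\|\mathbf U\|_1-\lambda\log\|\mathbf U\|_0$ of Chen, Wu and Hong for extracting phenotype-related subnetworks. At the default $\lambda=1/2$, extracting one subnetwork is essentially the densest subgraph problem, which is solvable in polynomial time. We ask how far this tractability extends. Assuming the Parameterized Inapproximability Hypothesis, we prove that no polynomial-time algorithm comes within any additive constant of the optimum in two settings: $0<\lambda<1/2$ with any number of subnetworks, and $1/2<\lambda<3/4$ with a bounded number. The second bound holds even if the running time may depend arbitrarily on the degeneracy of the network. For binary networks and such running times, the interval $(1/2,3/4)$ is exact. The proofs rest on an unconditional reduction that controls the densities of subgraphs of all sizes simultaneously.

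Keywords: combinatorics, dense subgraph, hardness of approximation, $\ell_0$ norm regularization, network statistics

## 1 Introduction

Group-level network studies often summarize edge-wise tests in a screened matrix and then search it for subnetworks. The GLEN method of Chen et al. (2019) does so by maximizing the covered edge weight under an $\ell_0$ penalty with tuning parameter $\lambda$. Its authors connect the default $\lambda=1/2$ to dense subgraph discovery, for which efficient algorithms exist (Goldberg, 1984; Charikar, 2000). They also consider values from $0.4$ to $0.7$. Their consistency theorem concerns a maximizer of the objective function, so it matters whether a maximizer, or anything close to one, can be computed.

For one subnetwork, the problem is essentially to maximize $e(S)/|S|^{\alpha}$ with $\alpha=2\lambda$, where $e(S)$ counts the edges inside $S$. The closest earlier work is Kawase and Miyauchi (2017). They solve the case $\alpha\le1$ exactly and give a $2n^{(\alpha-1)(2-\alpha)}$-approximation for $1\le\alpha\le2$. Their NP-hardness proof uses a piecewise linear size function that depends on the input. To our knowledge, no inapproximability result for a fixed power has been derived from a worst-case assumption.

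Lower bounds are known when the size of $S$ is prescribed (Khot, 2006; Manurangsi et al., 2021; Rashkovits, 2026, among others). They do not transfer directly, because under a penalty sets of every size compete. On a graph of bounded degree, for example, one edge is already within a constant factor of the optimum.

In this article, we assume the Parameterized Inapproximability Hypothesis (PIH) and rule out every constant factor for $1<\alpha<3/2$. This gives lower bounds for GLEN on both sides of its default: for $\lambda<1/2$ with any number of subnetworks, and for $1/2<\lambda<3/4$ with a bounded number. We complement the second bound with an algorithm for binary networks of bounded degeneracy when $\lambda\ge3/4$.

The main construction gives each node a small piece of every variable of a constraint system. The pieces overlap as in coded caching (Maddah-Ali and Niesen, 2014). A few parity checks then force distinct nodes of the same type to have almost disjoint neighborhoods, even in large collections. The counting step resembles the $s\log s$ bound for two-query locally decodable codes (Goldreich et al., 2006).

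To pass from one subnetwork to many, we overlay copies of a graph. Chuzhoy et al. (2022) use a randomized construction of quasi-polynomial size for a similar purpose. Ours is deterministic, has polynomial size, and uses the high-girth method of Margulis (1982).

## 2 Methods

### 2.1 Background

We take the screened matrix to be the adjacency matrix of a simple graph $G=\{V,E\}$ with $n$ nodes and at least one edge. Lower bounds for such inputs also apply to weighted matrices. A solution is a collection of disjoint subnetworks $V_1,\dots,V_C\subseteq V$, each with at least two nodes. The remaining nodes are singletons. The *score* of a solution is

$$F_\lambda=\frac{\|\mathbf U\|_1}{\|\mathbf U\|_0^{\lambda}},\qquad \|\mathbf U\|_1=\sum_c e(V_c),\qquad \|\mathbf U\|_0=\sum_c\binom{|V_c|}{2}. \tag{1}$$

The GLEN objective function is $\log F_\lambda$, so a constant factor in the score is an additive constant in the objective. All exponents are fixed rational numbers. We write

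$$\phi_\theta(S)=\frac{e(S)}{|S|^{1+\theta}},\qquad \phi_\theta(G)=\max_{S\ne\emptyset}\phi_\theta(S).$$

The *degeneracy* of $G$ is the least $d$ such that every subgraph has a node of degree at most $d$. The letter $f$ denotes a computable function that may change between occurrences.

*Complexity assumption.* A binary constraint system has $k$ variables over an alphabet $\Sigma$, with explicit lists of allowed values for some pairs of variables. We use the following form of the hypothesis of Lokshtanov et al. (2020).

**PIH.** *For some $\varepsilon_0>0$, no algorithm with running time $f(k)|\Sigma|^{O(1)}$ distinguishes satisfiable binary constraint systems from those in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints.*

Guruswami et al. (2024) derived PIH from the Exponential Time Hypothesis, which has since been refuted (see MIT Hardness Group et al., 2026). We use neither that hypothesis nor that derivation. PIH also follows from the strongish planted clique hypothesis, by the results of Manurangsi et al. (2021).

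*Label cover.* An instance of $\mathrm{LC}(r,\eta)$ has a set $\mathcal V$ of variables over $\Sigma$ and a set $\mathcal A$ of $k$ constraints. Constraint $a$ has a scope $\mathcal V_a$ of exactly $r$ variables and a nonempty relation $R_a\subseteq\Sigma^{\mathcal V_a}$. Every variable occurs in some scope. The task is to distinguish two cases.

- **Yes:** some assignment satisfies all constraints.
- **No:** for all choices of $\sigma_a\in R_a$ and $\sigma:\mathcal V\to\Sigma$, we have $\mathbb P(\sigma_a(v)=\sigma(v))\le\eta$, where $a$ is uniform in $\mathcal A$ and $v$ is uniform in $\mathcal V_a$.

**Lemma 1.** *Assume PIH. For every $\eta>0$ there is an $r$ such that $\mathrm{LC}(r,\eta)$ cannot be decided in time $f(k)|\Sigma|^{O(1)}$.*

This standard consequence of parallel repetition is derived in Supplementary Materials A1.

### 2.2 Limits of detecting subgraphs via $\ell_0$ norm regularization

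Our reduction is unconditional.

**Theorem 1** (Gap at all subgraph sizes). *Fix $0<\theta<1/2$ and $0<\zeta<1$. There is an $\eta>0$ such that, for every fixed $r$, an instance of $\mathrm{LC}(r,\eta)$ can be transformed in deterministic time $f(k)|\Sigma|^{O(r)}$ into a bipartite graph $G$ and integers $n_0,d_0\le f(k)$ with the following properties. Every left node has degree $d_0$, and the nodes are divided into $2n_0$ groups.*

*(i) In the Yes case, some set with one node from each group spans $n_0d_0$ edges.*

*(ii) In the No case, $\phi_\theta(G)\le\zeta\phi_0$, where $\phi_0=d_0n_0^{-\theta}$.*

The proof is in Section 2.3. The next lemma, proved in A2, turns one dense set into a tiling without knowing the set.

**Lemma 2** (Tiling). *Fix $0<\theta<1/2$. From a graph $G$ whose nodes are divided into groups, one can construct in polynomial time a graph $G'$ with $\phi_\theta(G')\le26\,\phi_\theta(G)$ and the following property. For every set $S$ with one node from each group of $G$, the nodes of $G'$ can be partitioned into sets of size $|S|$, each spanning at least $e(S)$ edges.*

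**Theorem 2** (Inapproximability). *Assume PIH and fix any $\kappa\ge1$. The following hold even for binary networks.*

*(a) If $0<\lambda<1/2$, no polynomial-time algorithm maximizes $F_\lambda$ over all solutions within a factor $\kappa$.*

*(b) If $1/2<\lambda<3/4$ and $C\ge1$ is fixed, no algorithm with running time $f(d)n^{O(1)}$ maximizes $F_\lambda$ over solutions with at most $C$ subnetworks within a factor $\kappa$. Here $d$ is the degeneracy.*

*Proof.* We use $m^2/4\le\binom m2\le m^2/2$ for $m\ge2$.

(a) Apply Theorem 1 and Lemma 2 with $\theta=\lambda$, and let $G'$ have $n$ nodes. In the Yes case, the tiling has $\|\mathbf U\|_1\ge nd_0/2$ and $\|\mathbf U\|_0\le nn_0$. Its score is at least $n^{1-\lambda}\phi_0/2$. In the No case, Hölder's inequality gives, for every solution,

$$\|\mathbf U\|_1\le26\zeta\phi_0\sum_c|V_c|^{1+\lambda}\le26\zeta\phi_0\,n^{1-\lambda}\Big(\sum_c|V_c|^2\Big)^{\lambda}\le52\zeta\phi_0\,n^{1-\lambda}\|\mathbf U\|_0^\lambda .$$

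The two optima differ by a factor of at least $1/(104\zeta)$.

(b) Apply Theorem 1 with $\theta=2\lambda-1$. The graph has degeneracy at most $d_0\le f(k)$. In the Yes case, one subnetwork has score at least $n_0d_0/(2n_0^2)^\lambda\ge\phi_0/2$. In the No case, $e(V_c)\le\zeta\phi_0|V_c|^{2\lambda}\le4\zeta\phi_0\|\mathbf U\|_0^\lambda$ for each $c$, so the score is at most $4C\zeta\phi_0$.

In both parts, take $\zeta$ small enough that the gap exceeds $\kappa$. An approximation algorithm would then contradict Lemma 1. $\square$

Neither endpoint in part (b) can be moved.

**Theorem 3** (Sharpness). *Let $\lambda\in(0,1/2]\cup[3/4,1)$. For binary networks of degeneracy $d$, an algorithm with running time $f(d)n^{O(1)}$ finds one subnetwork whose score is within a factor $32C$ of every solution with at most $C$ subnetworks.*

The proof is in A3. The range $\lambda\le1/2$ follows from Kawase and Miyauchi (2017), and the new part is $\lambda\ge3/4$.

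### 2.3 Graph combinatorics of the hard networks

We now prove Theorem 1. Put $\Lambda=(4/\zeta)^{1/\theta}$. Choose $H\ge1$ and then $\eta>0$ so that

$$\frac{2\Lambda^2}{\sqrt H}\le\frac{\zeta}{3\Lambda^2},\qquad H\sqrt{\Lambda\eta}\le\frac{\zeta}{3\Lambda^2}. \tag{2}$$

Let $B$ be a large multiple of $k|\mathcal V|$, and set $M=B^2$ and $J=B/|\mathcal V|$. Each $o(1)$ below is an explicit quantity that tends to zero as $B\to\infty$ and does not depend on $\Sigma$. Since $|\mathcal V|\le rk$, a sufficient $B$ can be computed and is bounded by a function of $k$.

*Views and queries.* Assign a constraint $a(i)$ to each $i\in[M]$, using all constraints equally often. A *view* is a pair $u=(i,c)\in[M]\times[B]$. It *owns* the variables in $\mathcal V_{a(i)}$. A *query* is a vector $x\in[B]^M$. It is adjacent to the $M$ views $(i,x_i)$.

For a uniform adjacent pair $(u,x)$ and real functions $g,h$,

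$$\mathbb E\,g(u)h(x)\le\mathbb Eg\,\mathbb Eh+B^{-1}\sqrt{\mathbb Eg^2\,\mathbb Eh^2}. \tag{3}$$

Indeed, $M^{-1}\sum_i g(i,x_i)$ is an average of independent terms, with mean $\mathbb Eg$ and variance at most $\mathbb Eg^2/M$. Cauchy–Schwarz gives (3).

*Cells.* Let $Z$ be the set of all $J$-tuples $z=(x^1,\dots,x^J)$ of queries. For $u=(i,c)$, define

$$Z_u=\{z\in Z: x^j_i=c\text{ for some }j\},\qquad\text{so that}\qquad |Z_u|\le\frac JB|Z|=\frac{|Z|}{|\mathcal V|}.$$

Put $Z_{u,v}=Z$ if $u$ owns $v$, and $Z_{u,v}=Z_u$ otherwise. A *cell* is a pair $(v,z)\in\mathcal V\times Z$. View $u$ *sees* this cell if $z\in Z_{u,v}$. A query sees a cell if all its adjacent views see it.

*Parity checks.* Choose a prime field $\mathbb F$ with

$$|Z|\,|\Sigma|^{2/|Z|}\le|\mathbb F|\le4|Z|\,|\Sigma|^{2/|Z|},$$

and distinct elements $\xi_z\in\mathbb F$ for $z\in Z$. Let $D=\lfloor|Z|/(4B^3)\rfloor$. The code $\mathcal K$ consists of all $w\in\mathbb F^Z$ such that

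$$\sum_{z\in Y}w_z\xi_z^{\,j}=0\qquad(0\le j<D)$$

for $Y=Z$ and for each $Y=Z_u$. There are at most $(B^3+1)D\le|Z|/2$ equations. Hence $|\mathcal K|\ge|\Sigma|$, and we identify $\Sigma$ with a subset of $\mathcal K$. Any $D$ columns of a Vandermonde matrix with $D$ rows are independent, so for each such $Y$,

$$\text{two codewords that differ on }Y\text{ differ on at least a fraction }1/(4B^3)\text{ of }Y. \tag{4}$$

*Labels.* A table in $\mathcal K^{\mathcal V}$ assigns a field element to every cell. A *label* of $u=(i,c)$ is the restriction, to the cells seen by $u$, of a table whose rows in $\mathcal V_{a(i)}$ form a tuple of $R_{a(i)}$. Outside those rows, $u$ sees at most $|Z|$ cells. The number of its labels is therefore at most

$$|\Sigma|^r|\mathbb F|^{|Z|}\le(4|Z|)^{|Z|}|\Sigma|^{r+2}.$$

For a label $P$ of $u$ and an adjacent query $x$, let $\pi_x(P)$ be the restriction of $P$ to the cells seen by $x$.

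*The network.* Put $n_0=B^M$ and $d_0=B^{M-1}$.

- The left nodes are the triples $(u,P,j)$, where $P$ is a label of $u$ and $j\in[n_0/B^3]$. Nodes differing only in $j$ are *twins*.
- The node $(u,P,j)$ is joined to the right node $(x,\pi_x(P))$ for each of the $d_0$ queries $x$ adjacent to $u$. There are no other right nodes.
- Left nodes are grouped by $(u,j)$, and right nodes by $x$.

There are $2n_0$ groups. Listing $\mathcal K$, its restrictions, the labels and the edges takes time $f(k)|\Sigma|^{O(r)}$.

The following lemma is the key property. Part (ii) says that a typical query separates almost all labels in a collection, even when the collection is much larger than $B$.

**Lemma 3.** *Let $\ell=\lceil\log_2(8B^3)\rceil$ and $J_0=\lfloor J/\ell\rfloor\ge1$.*

*(i) Suppose views $u,u'$ have different first coordinates and both own $v$. Let $P,P'$ be labels of $u,u'$ that give $v$ different values. For a uniform query $x$ adjacent to both views,*
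$$\mathbb P\big(\pi_x(P)=\pi_x(P')\big)\le\ln(4B^3)/J.$$

*(ii) Let $\mathcal L$ be a set of $s\ge1$ labels of a view $u$. For a uniform query $x$ adjacent to $u$,*
$$\mathbb E\big[s-|\pi_x(\mathcal L)|\big]\le4s\log_2 s/J_0 .$$

*Proof.* (i) Let $p$ be the probability in question, and write $u=(i,c)$ and $u'=(i',c')$. Draw $z=(x^1,\dots,x^J)$ uniformly from $Z$. In each $x^j$, overwrite coordinates $i,i'$ with $c,c'$. The resulting queries are independent and uniform among those adjacent to both views.

Each of them sees $(v,z)$, because $u$ and $u'$ own $v$, and each other adjacent view $u''$ has $z\in Z_{u''}$. If $P$ and $P'$ differ at this cell, all $J$ queries therefore separate them. By (4), $(1-p)^J\ge1/(4B^3)$, which proves (i).

(ii) For each $x$ adjacent to $u=(i,c)$, fix a maximum matching $\mathcal M_x$ on $\mathcal L$ whose pairs have equal images under $\pi_x$. A class of $m$ labels with the same image contributes $\lfloor m/2\rfloor$ pairs, so

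$$|\mathcal M_x|\ge\tfrac12\big(s-|\pi_x(\mathcal L)|\big). \tag{5}$$

Say that a list of queries *connects* two labels if the union of their matchings contains a path between them. We claim that $J_0$ independent uniform queries adjacent to $u$ connect any fixed pair $P\ne P'$ with probability at most $1/2$.

To see this, choose a row $v$ on which $P$ and $P'$ differ. Draw $z$ uniformly from $Z_{u,v}$ and overwrite coordinate $i$ of each $x^j$ with $c$. Membership in $Z_{u,v}$ depends only on the overwritten coordinates. We thus obtain $J$ independent uniform queries adjacent to $u$, all of which see $(v,z)$. Along any path in their matchings, the value at $(v,z)$ is constant. By (4), these queries fail to connect $P$ and $P'$ with probability at least $1/(4B^3)$. If the claim were false, splitting them into $\ell$ batches of $J_0$ would bound this probability by $2^{-\ell}\le1/(8B^3)$. The claim follows.

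Now add the matchings of $J_0$ independent queries one at a time, and track

$$\Phi=\sum_{P\in\mathcal L}\log_2|\text{component of }P|,\qquad 0\le\Phi\le s\log_2 s.$$

Each new query is independent of the earlier ones. By the claim, each pair in its matching joins two different existing components with probability at least $1/2$. For such a pair, the component of at least one endpoint doubles in size. These endpoints are distinct and no component shrinks. Each step therefore increases $\mathbb E\Phi$ by at least $\mathbb E|\mathcal M_x|/2$. Hence $\mathbb E|\mathcal M_x|\le2s\log_2s/J_0$, and (5) completes the proof. $\square$

#### 2.3.1 The Yes case

Regard a satisfying assignment as a table in $\mathcal K^{\mathcal V}$. Take its restriction to each view, with all twins, and its restriction to each query. This set has one node from each group and contains all neighbors of its $n_0$ left nodes. It spans $n_0d_0$ edges.

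#### 2.3.2 The No case

Let $S$ be a nonempty node set, and write $|S|=\tau n_0$ and $e(S)=\epsilon n_0d_0$. We must show that $\epsilon\le\zeta\tau^{1+\theta}$.

*Large sets.* If $\tau\ge\Lambda$, the left degrees give $\epsilon\le\tau\le\Lambda^{-\theta}\tau^{1+\theta}\le\zeta\tau^{1+\theta}$.

*Very small sets.* If $\tau\le B^{-2}$, then $e(S)\le|S|^2$ gives $\epsilon\le B\tau^2\le B^{2\theta-1}\tau^{1+\theta}$. This suffices for large $B$, since $\theta<1/2$.

Assume from now on that $B^{-2}<\tau<\Lambda$. Keep the right part of $S$. Replace its left part by the $\lceil\tau B^3\rceil$ twin classes with the most neighbors in that right part, or by all classes if there are fewer. The number of edges does not decrease.

Let $\mathcal L_u$ be the set of selected labels of $u$, and let $T_x=\{\beta:(x,\beta)\in S\}$. Write $s_u=|\mathcal L_u|$ and $t_x=|T_x|$. Then

$$\mathbb Es_u\le2\tau,\qquad\mathbb Et_x\le\tau,\qquad s_u\le2\Lambda B^3.$$

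Lemma 3(ii) gives

$$\epsilon\le\mathbb E\,\big|\{P\in\mathcal L_u:\pi_x(P)\in T_x\}\big|\le\gamma\tau+\mathbb E\,|\pi_x(\mathcal L_u)\cap T_x|, \tag{6}$$

where $\gamma=8\log_2(2\Lambda B^3)/J_0=O(|\mathcal V|\log^2B/B)$.

The intersection in (6) has size at most $\sqrt{s_ut_x}$. For $m\ge1$, apply (3) with $g=\sqrt{s_u}\,\mathbf 1\{s_u\ge m\}$ and $h=\sqrt{t_x}$. We have $g\le s_u/\sqrt m$, and $h\le t_x$ because $t_x$ is an integer. Thus

$$\mathbb E\big[\mathbf 1\{s_u\ge m\}\,|\pi_x(\mathcal L_u)\cap T_x|\big]\le\frac{2\tau^2}{\sqrt m}+\frac{2\tau}{B}. \tag{7}$$

*Small sets.* If $B^{-2}<\tau\le1/\Lambda$, then (6) and (7) with $m=1$ give

$$\frac{\epsilon}{\tau^{1+\theta}}\le2\tau^{1-\theta}+\Big(\gamma+\frac2B\Big)B^{2\theta}\le\frac\zeta2+o(1).$$

The last step again uses $\theta<1/2$.

*Sets of intermediate size.* Let $1/\Lambda<\tau<\Lambda$. It suffices to prove $\epsilon\le\zeta/\Lambda^2$. Empty every list with $s_u\ge H$, and let $\epsilon'$ be the value of $\mathbb E|\pi_x(\mathcal L_u)\cap T_x|$ afterwards. By (6) and (7),

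$$\epsilon\le2\Lambda^2/\sqrt H+\epsilon'+o(1). \tag{8}$$

Draw $x$ and $i$ independently and uniformly, then draw $v$ uniformly from $\mathcal V_{a(i)}$. Given $v$, draw an independent copy $i'$ of $i$. Set $u=(i,x_i)$ and $u'=(i',x_{i'})$, and define

$$q(x,v,\beta)=\mathbb P\big(\beta\in\pi_x(\mathcal L_u)\mid x,v\big).$$

Since $\epsilon'=\mathbb E\sum_{\beta\in T_x}q$, Cauchy–Schwarz yields

$$\epsilon'^2\le\mathbb Et_x\cdot\mathbb E\sum_\beta q^2\le\Lambda\,\mathbb E\,\big|\{(P,P')\in\mathcal L_u\times\mathcal L_{u'}:\pi_x(P)=\pi_x(P')\}\big|. \tag{9}$$

We split the last expectation into three parts.

1. The event $i=i'$ has probability at most $k/M$, so it contributes at most $H^2k/M$.
2. Given $v,u,u'$ with $i\ne i'$, the query $x$ is uniform among those adjacent to both views. By Lemma 3(i), pairs that give $v$ different values contribute at most $H^2\ln(4B^3)/J$.
3. Pairs with $i\ne i'$ that give $v$ the same value contribute at most $H^2\eta$.

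To justify the third bound, choose for each constraint $a$ a uniform view assigned to $a$ and a uniform label from its list. This defines $\sigma_a\in R_a$. Independently, choose for each variable $v$ a uniform view owning $v$ and a uniform label from its list. This defines $\sigma(v)$. Use an arbitrary label when a list is empty. On the event $i\ne i'$, the triple $(v,u,u')$ has the same law here as in (9), and each pair of listed labels is chosen with probability at least $H^{-2}$. The No condition gives the bound.

Thus $\epsilon'\le H\sqrt{\Lambda\eta}+o(1)$. By (2) and (8), $\epsilon\le2\zeta/(3\Lambda^2)+o(1)$. Taking $B$ large proves Theorem 1. $\square$

## 3 Discussion

Under PIH, the tractability of the densest subgraph problem does not survive small changes to the GLEN objective function. With one subnetwork, raising $\lambda$ slightly above $1/2$ destroys every constant-factor guarantee. With any number of subnetworks, no such guarantee exists at any $\lambda\in(0,1/2)$. Guarantees for efficient algorithms in these ranges must therefore assume something about the network.

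The threshold $\theta=1/2$, which corresponds to $\lambda=3/4$ for one subnetwork, has the same source in both proofs. In the reduction, two views with different first coordinates share a fraction $B^{-2}$ of all queries, and sets at this scale are harmless when $\theta<1/2$. In the algorithm, once $\theta\ge1/2$, common neighborhoods either yield a good biclique or lead from one node of a good subnetwork to the others.

Our bounds concern worst-case inputs, and the hard networks are very large in terms of $k$. They do not contradict consistency under a block model or good performance on connectome data. We do not settle the problem with any number of subnetworks for $\lambda\ge1/2$, including the default itself. Nor do we settle polynomial-time approximation of one subnetwork for $\lambda\ge3/4$ when the degeneracy is unbounded.

## SUPPLEMENTARY MATERIALS

### A1. Proof of Lemma 1

A binary constraint system with an empty relation can be rejected at once. Otherwise, consider the game in which one player receives a random constraint and answers with an allowed pair. The other player receives one of its two variables at random and must give the same value. This is a projection game. Its value is $1$ in the satisfiable case and at most $1-\varepsilon_0/2$ in the other case of PIH.

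Rao (2011) proves that the $t$-fold parallel repetition of a projection game of value at most $1-\varepsilon$ has value at most $\exp(-c\varepsilon^2t)$, where $c>0$ is an absolute constant. Choose a constant $t$ that makes this at most $\eta$.

The repeated game is an instance of $\mathrm{LC}(2^t,\eta)$. Its constraints and variables are $t$-tuples of the original ones, its scopes are products of the original scopes, and its alphabet is $\Sigma^t$. It has at most $k^{2t}$ constraints. An algorithm as in the lemma would therefore contradict PIH. $\square$

### A2. Proof of Lemma 2

*Construction.* Add isolated nodes so that all groups have the same size $m$, and identify each group with $\mathbb Z_m$. This does not change $\phi_\theta(G)$. Let $V$ be the resulting node set and $N=|V|$. Let $G_c$ be the image of $G$ under adding $c\in\mathbb Z_m$ in every group. Put $h=\lceil2/\theta\rceil$.

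By Sanov's theorem, the matrices

$$X=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

generate a free group. Hence the matrices $X^jYX^{-j}$, $1\le j\le N^2$, freely generate a subgroup. They and their inverses have absolute row sums at most $13N^4$. With $Q=(13N^4)^{4h}+2$, no nonempty reduced word of length at most $4h$ in them equals the identity in $\Omega=SL_2(\mathbb Z/Q\mathbb Z)$. This group has polynomial size.

Assign distinct generators $g_{c,y}$ to the pairs $(c,y)\in\mathbb Z_m\times V$. The graph $G'$ has node set $V\times\Omega$. For each $(c,\omega)\in\mathbb Z_m\times\Omega$, place a *copy* of $G_c$ on

$$\{(y,\omega g_{c,y}):y\in V\}.$$

If $S$ has one node from each group, the sets $S+c$ partition $V$. The images of $S+c$ in the copies $(c,\omega)$ then partition $V\times\Omega$, and each spans at least $e(S)$ edges.

*Density.* A cycle in the incidence graph between nodes and copies gives a reduced word of the same length that equals the identity. The incidence graph therefore has girth greater than $4h$.

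Fix a nonempty $T\subseteq V\times\Omega$, and let $a,b$ be positive integers with $(ab)^h>|T|$. No nonempty subgraph of the incidence graph on $T$ has all node degrees above $a$ and all copy degrees above $b$. Otherwise the nonbacktracking paths of length $2h$ from one node would have at least $(ab)^h$ distinct endpoints in $T$. Repeatedly deleting a node or copy of low degree shows that every family $\mathcal F$ of copies satisfies

$$I(\mathcal F):=\sum_{K\in\mathcal F}|K\cap T|\le a|T|+b|\mathcal F|. \tag{10}$$

Let $q=\lfloor|T|^{1/h}\rfloor+1\le2|T|^{1/h}$.

For the copies with $|K\cap T|\ge2q$, inequality (10) with $(a,b)=(1,q)$ gives $I\le|T|+I/2$, so $I\le2|T|$. They contribute at most

$$\phi_\theta(G)\sum_K|K\cap T|^{1+\theta}\le2\phi_\theta(G)|T|^{1+\theta}$$

edges inside $T$.

For the copies with $2\le|K\cap T|<2q$, the choice $(a,b)=(q,1)$ gives $I\le2q|T|$. They contribute at most $qI\le8|T|^{1+2/h}\le8|T|^{1+\theta}$ edges.

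Thus $\phi_\theta(G')\le2\phi_\theta(G)+8$. One edge shows that $\phi_\theta(G)\ge1/3$, and the lemma follows. $\square$

### A3. Proof of Theorem 3

A solution with at most $C$ subnetworks has score at most $C$ times that of its best member. Also, the score of one subnetwork $S$ lies between $2^\lambda$ and $4^\lambda$ times $e(S)/|S|^{2\lambda}$. It suffices to approximate the maximum of the last ratio within a factor $16$.

Kawase and Miyauchi (2017, Theorem 3) maximize $e(S)/g(|S|)$ in polynomial time for every nondecreasing concave size function $g$ with $g(0)=0$. This covers $\lambda\le1/2$.

Now let $\theta=2\lambda-1\in[1/2,1)$. Let $S^*$ maximize $\phi_\theta$, and write $m=|S^*|$ and $e(S^*)=\delta m^2$. The optimum is $\phi^*=\delta m^{1-\theta}$. One edge gives $\phi^*\ge1/4$, while $e(S^*)\le dm$. Hence $m\le16d^2$.

Order the nodes so that each has at most $d$ later neighbors, and direct all edges forward. The earliest node of a biclique has the opposite side among its out-neighbors. By listing subsets of out-neighborhoods, we can therefore find the largest $b$ for which $G$ contains $K_{b,b}$ in time $2^dn^{O(1)}$. Note that $1\le b\le d$.

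*Case 1: $b\ge\delta^2m/16$.* Since $2(1-\theta)\le1$ and $\delta\le1$, the biclique has value at least $b^{1-\theta}/4\ge\phi^*/16$.

*Case 2: $b<\delta^2m/16$.* Form an auxiliary graph $\Gamma$ by joining two nodes when they share more than $b$ out-neighbors. Any $b+1$ nodes have at most $b$ common neighbors, so $\Gamma$ has maximum degree at most $d2^d$.

Let $K$ range over the components of $\Gamma[S^*]$. For $y\in S^*$, let $m_{y,K}$ count the edges from $K$ to $y$, and let $m_y=\sum_Km_{y,K}$. Nodes in different components share at most $b$ out-neighbors, so

$$\sum_{y\in S^*}\Big(m_y^2-\sum_Km_{y,K}^2\Big)\le bm^2. \tag{11}$$

Assign each $y$ with $m_y>0$ to a component maximizing $m_{y,K}$, and discard the edges entering $y$ from other components. At most $(m_y^2-\sum_Km_{y,K}^2)/m_y$ edges are discarded at $y$. Nodes with $m_y<\delta m/4$ lose at most $e(S^*)/4$ edges in total. By (11), the others lose at most $4bm/\delta<e(S^*)/4$.

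Let $S_K\subseteq S^*$ consist of $K$ and the nodes assigned to it. Then $\sum_Ke(S_K)\ge e(S^*)/2$ and $\sum_K|S_K|\le2m$. Some $K$ has $e(S_K)/|S_K|\ge e(S^*)/(4m)$. Since $|S_K|\le m$, this gives $\phi_\theta(S_K)\ge\phi^*/4$.

This set lies in the union of a $\Gamma$-ball of radius $16d^2$ and its out-neighbors. The size of that union is bounded by a function of $d$. The algorithm searches all its subsets, for every center, and returns the best of these and the biclique. $\square$
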